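\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}[section]

\def\Pr{{\sf P}}\def\E{{\sf E}}
\def\Var{{\sf Var}}\def\vol{{\sf vol}}
\def\R{\mathbb{R}}\def\N{{\cal N}}

\begin{document}

\title{\Large\bf Lower Bounds for Gaussian Volume: Cooling Phases and Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cubic algorithm of Cousins and Vempala estimates the Gaussian measure of a convex set containing the unit ball from samples of about $\sqrt n\ln n$ concentric Gaussians, and it never rounds the set. We prove limits on both features. First, consider arbitrary estimators that see the set only through polynomially many exact samples from $k$ adaptively chosen, rotation-invariant logconcave weights. A constant-factor approximation takes $k=\Theta(\sqrt{n\ln n})$ phases. Below this threshold, for $k\ge n^{\Omega(1)}$, the best possible factor is $\exp(\Theta(n\ln^2n/k^{3/2}))$, which exceeds $\exp(n^{1/4})$. Second, suppose the Gaussian has variance $\Lambda^2$ and each membership query is rescaled by a random factor very close to $1$. For $n^{25/\alpha}\le\Lambda\le\exp(n^{\alpha/3})$, an algorithm with $n^{2-\alpha}$ bits of memory then needs $\exp(\Omega(\sqrt{\alpha\ln n\ln\Lambda}))$ queries, even for ellipsoids.
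\end{abstract}

\section{Introduction}

Since the work of Dyer, Frieze and Kannan \cite{DFK91}, randomized volume algorithms have been built from two parts. The body is rounded by a linear map. Its volume is then written as a product of ratios, each estimated from samples in a separate phase. Kannan, Lov\'asz and Simonovits \cite{KLS97} used $O^*(n)$ phases\footnote{As usual, $O^*$ hides logarithms and the dependence on the accuracy.} given by concentric balls, and Lov\'asz and Vempala \cite{LV06} reduced the number to $O^*(\sqrt n)$.

Cousins and Vempala \cite{CV14} showed that the standard Gaussian measure $\gamma(K)$ of a convex set $K\subseteq\R^n$ containing the unit ball $B_n$ can be estimated with $O^*(n^3)$ membership queries. They later extended the method to the volume of well-rounded bodies \cite{CV18}. They single out two ways in which their algorithm differs from earlier ones. Its phases are all centered Gaussians, $\Theta(\sqrt n\ln n)$ of which contribute to the estimate. And it does no rounding, so it stores only a few points. For Gaussians of variance up to $\Lambda^2$, they predict a complexity of $O^*(\Lambda^2n^3)$.

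How far can this design be pushed? The algorithm uses only the norms of its samples, and an estimator that looked at the points themselves might need far fewer phases. One might also hope to make the dependence on $\Lambda$ polylogarithmic without storing a rounding matrix. The known query lower bounds, nearly quadratic for volume \cite{RV08} and nearly cubic for isotropic rounding \cite{LPST26}, do not address either possibility.

We begin with the number of phases. A \emph{weight} is a function $f(x)=e^{-V(\|x\|)}$ with $0<\int f<\infty$, where $V:[0,\infty)\to\R\cup\{\infty\}$ is convex, nondecreasing and lower semicontinuous. Centered spherical Gaussians, indicators of centered balls, and their products are all weights.

\begin{problem}[Volume from $k$ phases]
Let $K\supseteq B_n$ be an unknown convex set. A \emph{$(k,N)$-estimator} makes at most $N$ requests. Each request names a weight $f$ and returns an independent point of $K$ with density proportional to $f$. Requests may be adaptive and randomized, but may name at most $k$ distinct weights. The estimator has unlimited computation and no other access to $K$. It outputs $W>0$, and its \emph{error} is $|\ln(W/\gamma(K))|$.
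\end{problem}

Our main result is the following lower bound.

\begin{theorem}\label{thm:phases}
For every $0<\alpha<1/2$ there is $c>0$ such that the following holds for large $n$. Let $n\le N\le\exp(n^{1/2-\alpha})$ and $1\le k\le c\sqrt{n/\ln N}\,\ln n$. For every $(k,N)$-estimator there is a convex set $K\supseteq B_n$ on which, with probability at least $3/4$, the error is at least
\[
c\,\min\left\{\frac{n\ln^2n}{k^{3/2}},\ \frac{n^{1-\alpha}}{\ln^2N}\right\}.
\]
The same holds for estimating $\vol(K)$ when $B_n\subseteq K\subseteq\sqrt nB_n$.
\end{theorem}

Standard estimators, which read only the norms of Gaussian samples, match it.

\begin{theorem}\label{thm:upper}
Let $n$ be large and $n^3\le N\le e^{\sqrt n}$. There are $(k,N)$-estimators that, for every convex $K\supseteq B_n$, have with probability at least $3/4$
\begin{enumerate}
\item[(a)] error at most $7n\ln^2n/k^{3/2}$, for any $1\le k\le n$;
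\item[(b)] error at most $N^{-1/6}$, for $k=\lceil8\sqrt{n/\ln N}\,\ln n\rceil$.
\end{enumerate}
\end{theorem}

Thus for $N=n^a$ with fixed $a\ge3$, the number of phases needed is $\Theta(\sqrt{n\ln n})$. The schedule of \cite{CV14} can be shortened by a factor of order $\sqrt{\ln n}$ and no more. The transition is abrupt: a constant factor in $k$ takes the best error from above $n^{1/4}$ to below $n^{-1/2}$.

The closest earlier result is Eldan's theorem that polynomially many uniform points do not determine the volume of a convex body \cite{Eld11}. That is a statement about a single phase. \v Stefankovi\v c, Vempala and Vigoda \cite{SVV09} proved a $\sqrt n$ lower bound for cooling schedules in which each ratio estimator has bounded relative variance. Kolmogorov \cite{Kol18} bounded the total number of samples when only their energies are observed. Theorem~\ref{thm:phases} needs neither restriction.

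We now turn to memory. Here we work with a slightly imprecise oracle.

\begin{problem}[Volume with bounded memory]
The \emph{$\xi$-perturbed oracle} for $K$ answers the $t$-th query $x$ by reporting whether $x\in\zeta_tK$, where the $\zeta_t$ are independent and uniform in $[1,1+\xi]$. An algorithm with \emph{memory $S$} keeps an $S$-bit state. Its queries and output are arbitrary functions of the state, the time and a random string. Its updates may depend on these and on the latest answer. The goal is to estimate the measure of $K$ under $\N(0,\Lambda^2I)$.
\end{problem}

\begin{theorem}\label{thm:memory}
Fix $0<\alpha<1$ and let $n$ be large. Suppose that
\[
n^{25/\alpha}\le\Lambda\le\exp(n^{\alpha/3}),\qquad T=\exp\Big(\tfrac15\sqrt{\alpha\ln n\ln\Lambda}\Big),\qquad 1/T\le\xi\le1.
\]
No algorithm with memory $n^{2-\alpha}$ and at most $T$ queries to the $\xi$-perturbed oracle estimates, within a factor $2^{n/5}$ and with probability $3/4$, the $\N(0,\Lambda^2I)$-measure of every centered ellipsoid $B_n\subseteq K\subseteq\Lambda B_n$. The same holds for $\vol(K)$.
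\end{theorem}

When $\xi\le n^{-3}$, an algorithm that stores $n\times n$ matrices solves these instances with $O(n^2\ln n\ln\Lambda)$ queries (see the end of Section~\ref{sec:memory}). So at $\xi=n^{-3}$, complexity polynomial in $n$ and $\ln\Lambda$ is possible for ellipsoids, but only with $n^{2-o(1)}$ bits of memory. The theorem also covers algorithms for the exact oracle that succeed without querying the thin layer $(1+1/T)K\setminus K$. We do not prove it for all exact-oracle algorithms.

Memory--query tradeoffs are known for convex optimization \cite{MSSV22,MNS26} and for feasibility problems \cite{Bla24,YB26}. In our problem an interior ball is given and the body is an ellipsoid. We are not aware of an earlier lower bound of this kind for volume.

\section{Overview of results and techniques}

\subsection{Outline of the bound on phases}

Following Eldan \cite{Eld11}, we start with a symmetric set and apply a Poisson family of randomly rotated convex cuts. A limited number of samples cannot locate individual cuts. They reveal the probability that a point survives, but only up to a constant factor.

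We want this hidden factor to vary with the distance from the origin, independently at about $\sqrt n$ different scales. For this we apply the cuts to a solid paraboloid with its focus at the origin. At every large scale, most of the mass lies near the boundary, where the cuts act. The curvature of the paraboloid lets us vary the depth of the cuts from one scale to the next without losing convexity. We can thereby multiply the survival probability by $e^{-\Delta(\tau)}$, where $\tau\approx\ln\|x\|$ and $\Delta$ is any moderately small function with $|\Delta''|\le cn$.

Each weight sees an interval of $\tau$ of length about $\sqrt{\ln N/n}$, and there it reveals only the increments of $\Delta$. The Gaussian volume depends on the sum of all the increments. This is a one-dimensional quadrature problem, and we finish with Bakhvalov's method of random signs \cite{Bak59}. A similar hiding of independent cells was used for normalizing constants in \cite{GLL20}.

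\subsection{Outline of the bound on memory}

The hard ellipsoid is defined by random matrices $A_1,\dots,A_P$ acting at rapidly growing scales. A query says something about $A_j$ only if it is nearly in the kernels of $A_1,\dots,A_{j-1}$. To find more near-kernel vectors of $A_j$ than it can store, the algorithm must probe $A_j$ in many independent directions. Because of the perturbation, these directions must be robustly independent, so they are themselves new near-kernel vectors of $A_{j-1}$. The cost therefore multiplies from level to level.

The use of near-kernel vectors comes from Marsden, Sharan, Sidford and Valiant \cite{MSSV22}, and the recursion over scales from Blanchard \cite{Bla24}.

\subsection{Preliminaries}

We write $C$ for absolute constants that may change from line to line, and $\asymp$ for equality up to such constants. Throughout, $n$ is large in terms of $\alpha$. We fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

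A uniform unit vector $\theta\in\R^m$ satisfies $\Pr(\theta_1>1/2)\le e^{-m/8}$. We also use the Brascamp--Lieb inequality \cite{BL76}: if $X$ has law $\N(0,\sigma^2I)$ restricted to a convex set, then $\Var\,\phi(X)\le\sigma^2\,\E\|\nabla\phi(X)\|^2$ for smooth $\phi$.

\section{Construction}

Let $\alpha$ and $N$ be as in Theorem~\ref{thm:phases}, and set
\[
m=n-1,\qquad b=n^\alpha,\qquad p=40\ln N,\qquad L=\frac m{12pb},\qquad H=\frac Lp,\qquad \beta=\sqrt{\frac bn}.
\]
Then $H\ge n^\alpha/C$, so in particular $L\ge p$. Also $n\le13Hp^2b$. We will build a set containing $\beta B_n$ and rescale it at the end.

Write $x=(t,y)\in\R\times\R^m$ and $u=t+1/4$. Let $D=\{x:\|y\|^2\le u\}$. On $D$, apart from its apex, put
\[
v=1-\frac{\|y\|^2}u\in[0,1],\qquad R=\|x\|,\qquad\tau=\ln\big(\max\{R,2\}-\tfrac14\big).
\]
The boundary of $D$ is $v=0$, and
\begin{equation}\label{eq:R}
R^2=(u+\tfrac14)^2-uv,\qquad |u-\tfrac14|\le R\le u+\tfrac14.
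\end{equation}
Define
\begin{align*}
Q&=(b+1)u-b\|y\|^2=u(1+bv),\\
\ell(v)&=L\Big(\frac{\|y\|^2}Q\Big)^{p/2}=L\Big(\frac{1-v}{1+bv}\Big)^{p/2},\qquad\chi(v)=\psi(2-pbv).
\end{align*}

A \emph{profile} is a $C^2$ function $\Delta:\R\to\R$ that vanishes on $(-\infty,4]$ and satisfies
\begin{equation}\label{eq:profile}
|\Delta|\le c_1H,\qquad|\Delta'|\le c_1\sqrt{nH},\qquad|\Delta''|\le c_1n,
\end{equation}
where $c_1\le 1$ is a small absolute constant. Given a profile, let
\[
w=\frac{\Delta(\tau)\chi(v)}{\ell(v)},\qquad F(x)=\sqrt Q\,(1+w)^{-1/p}.
\]
We take $w=0$ where $\chi=0$, and $F=0$ at the apex. Where $\chi\ne0$ we have $bv\le2/p$ and hence $\ell\ge L/C$. So $|w|\le Cc_1/p\le1/2$ everywhere.

Let $\mu$ be the rotation-invariant measure on $\R^m\setminus\{0\}$ for which $\mu\{\|a\|>r\}$ is proportional to $r^{-p}$, normalized so that
\begin{equation}\label{eq:mu}
\mu\{a:\langle a,y\rangle>z\}=L(\|y\|/z)^p\qquad(y\in\R^m,\ z>0).
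\end{equation}
Let $\mathcal A$ be a Poisson process with intensity $\mu$. Our random set is
\[
K_\Delta=\{x\in D:\ \langle a,y\rangle\le F(x)\text{ for all }a\in\mathcal A\}.
\]
A point $x\in D$ lies in $K_\Delta$ exactly when $\mathcal A$ misses $S_x=\{a:\langle a,y\rangle>F(x)\}$. This has probability $e^{-\mu(S_x)}$, and by \eqref{eq:mu},
\begin{equation}\label{eq:cap}
\mu(S_x)=\ell(v)(1+w)=\ell(v)+\Delta(\tau)\chi(v)\le2L.
\end{equation}

\section{Convexity}

\begin{lemma}\label{lem:convex}
If $c_1$ is small enough, then $F$ is concave on $D$ for every profile. Hence $K_\Delta$ is convex.
\end{lemma}

\begin{proof}
The function $F$ is continuous on $D$ and $C^2$ in its interior. Let dots denote derivatives along a line. For $F_0=\sqrt Q$ we have $\ddot F_0=-\kappa F_0$ and $|\dot F_0|\le\sqrt\kappa\,F_0$, where
\[
\kappa=\frac{b\|\dot y\|^2}Q+\frac{\dot Q^2}{4Q^2}\ge 0.
\]
Put $z=bv$. If $R<2$ or $z>2/p$, then $F=F_0$ nearby. So assume $R\ge2$ and $z\le2/p$. Then $u\ge7/4$ and $u\le Q\le2u$.

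We bound all derivatives in terms of $\kappa$. By its definition,
\[
\|\dot y\|\le\sqrt{2u\kappa/b},\qquad|\dot Q|\le4u\sqrt\kappa,\qquad|\ddot Q|=2b\|\dot y\|^2\le4u\kappa.
\]
Since $(b+1)\dot u=\dot Q+2b\langle y,\dot y\rangle$ and $\|y\|\le\sqrt u$, it follows that $\|\dot x\|\le Cu\sqrt{\kappa/b}$. Differentiating $Q=u(1+z)$ gives $u\dot z=\dot Q-(1+z)\dot u$ and $u\ddot z=\ddot Q-2\dot u\dot z$. We also have $R-1/4\ge u/2$, $|\dot R|\le\|\dot x\|$ and $|\ddot R|\le\|\dot x\|^2/R$. Therefore
\[
|\dot z|\le C\sqrt\kappa,\qquad|\ddot z|\le C\kappa,\qquad|\dot\tau|\le C\sqrt{\kappa/b},\qquad|\ddot\tau|\le C\kappa/b.
\]

Let $i\in\{0,1,2\}$. As a function of $z\in[0,2/p]$,
\[
\frac\chi\ell=\frac{\psi(2-pz)}L\Big(\frac{1+z}{1-z/b}\Big)^{p/2}
\]
has $i$-th derivative bounded by $Cp^i/L$. So its $i$-th derivative along the line is bounded by $C(p\sqrt\kappa)^i/L$. By \eqref{eq:profile} and $n\le13Hp^2b$, the $i$-th derivative of $\Delta(\tau)$ along the line is bounded by $Cc_1H(p\sqrt\kappa)^i$. As $H/L=1/p$, we get $|\dot w|\le Cc_1\sqrt\kappa$ and $|\ddot w|\le Cc_1p\kappa$.

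Hence $G=(1+w)^{-1/p}$ satisfies $G\ge1/2$, $|\dot G|\le Cc_1\sqrt\kappa$ and $|\ddot G|\le Cc_1\kappa$. Finally,
\[
\ddot F=G\ddot F_0+2\dot G\dot F_0+\ddot GF_0\le\big(-\tfrac12+Cc_1\big)\kappa F_0\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:ball}
With probability $1-o(1)$, the set $K_\Delta$ contains $\beta B_n$.
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $\mu\{\|a\|>r\}=Lr^{-p}/\E(\theta_1)_+^p$ for a uniform unit vector $\theta$. Since $\Pr(\theta_1\ge8/\sqrt n)\ge1/C$, we have $\mu\{\|a\|>\sqrt n/4\}\le CL2^{-p}=o(1)$. Suppose $\mathcal A$ has no such point, and let $\|x\|\le\beta$. As $\beta=o(1)$, we have $x\in D$, $w=0$ and $Q\ge b/9$. Thus $\langle a,y\rangle\le\sqrt b/4\le F(x)$ for all $a\in\mathcal A$.
\end{proof}

\section{Sampling}

We show that samples from $K_\Delta$ behave as if the cuts had been averaged out, and then that each weight sees only a thin shell.

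\subsection{Averaging over the cuts}

Fix a profile. For a weight $f$, let $Z(f)=\int_{K_\Delta}f$. This is positive almost surely, because $\mathcal A$ is bounded and so $K_\Delta$ contains a neighborhood of the origin. Let $\bar\pi_f$ be the distribution on $D$ with density $f(x)e^{-\mu(S_x)}/\E Z(f)$.

\begin{lemma}\label{lem:condition}
For every weight $f$ and all $x_1,\dots,x_N\in D$,
\[
\E\big(Z(f)\mid x_1,\dots,x_N\in K_\Delta\big)\le(1+3N^{-3})\,\E Z(f).
\]
In particular, $\Var\,Z(f)\le3N^{-3}(\E Z(f))^2$.
\end{lemma}

\begin{proof}
Let $U=\bigcup_iS_{x_i}$. The conditioning says that $\mathcal A$ misses $U$. So the ratio of the two expectations is the mean of $e^{\mu(S_x\cap U)}$ over $x\sim\bar\pi_f$.

Points with $y_i=0$ have $S_{x_i}=\emptyset$ and can be ignored. Let $\theta$ and $\theta^{(i)}$ be the directions of $y$ and $y_i$. By \eqref{eq:mu} and \eqref{eq:cap}, $S_x\subseteq\{a:\langle a,\theta\rangle>2^{-1/p}\}$, and likewise for $x_i$. If $\langle\theta,\theta^{(i)}\rangle\le1/2$, then
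\[
\mu(S_x\cap S_{x_i})\le\mu\{a:\langle a,\theta+\theta^{(i)}\rangle>2^{1-1/p}\}\le2L(3/4)^{p/2}\le N^{-4}.
\]
Under $\bar\pi_f$ the direction $\theta$ is uniform, so this holds for all $i$ except with probability $Ne^{-m/8}$. In the exceptional case we use $\mu(S_x)\le2L$. The mean is therefore at most $e^{N^{-3}}+Ne^{2L-m/8}\le1+3N^{-3}$.

For the variance, write $\E Z(f)^2=\int f(x)\,\Pr(x\in K_\Delta)\,\E(Z(f)\mid x\in K_\Delta)\,dx$.
\end{proof}

\begin{lemma}\label{lem:average}
Run an estimator once on the random set $K_\Delta$, and once with each request $f$ answered from $\bar\pi_f$. The two transcripts are within total variation distance $3N^{-2}$.
\end{lemma}

\begin{proof}
Fix the estimator's coins, and assume it makes exactly $N$ requests. A transcript $x_1,\dots,x_N$ determines the requested weights $f_1,\dots,f_N$. Its density in the first experiment is
\[
\prod_if_i(x_i)\cdot\Pr(\mathcal E)\cdot\E\Big(\prod_iZ(f_i)^{-1}\Bigm|\mathcal E\Big),\qquad\mathcal E=\{x_1,\dots,x_N\in K_\Delta\}.
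\]
We have $\Pr(\mathcal E)\ge\prod_ie^{-\mu(S_{x_i})}$. The function $\prod_iz_i^{-1}$ is convex on the positive orthant. By Jensen's inequality and Lemma~\ref{lem:condition}, the density is at least $(1+3N^{-3})^{-N}\ge1-3N^{-2}$ times the density in the second experiment.
\end{proof}

\subsection{Each weight sees a thin shell}

Let $\nu$ be the infinite measure $e^{-\ell(v)}dx$ on $D$. Let $\nu_f$ be the probability measure proportional to $f\,d\nu$. Neither depends on the profile.

\begin{lemma}\label{lem:shell}
For every weight $f$ there is a number $\tau_f$ such that
\begin{enumerate}
\item[(a)] $\nu_f(R\ge2,\ \chi(v)\ne1)\le Ce^{-2L}$;
\item[(b)] $\nu_f(R\ge2,\ |\tau-\tau_f|>z)\le Ce^{-n\min\{z^2,z\}/6}$ for all $z>0$;
\item[(c)] $\nu_f(R<2)\le e^{-n/2}$ if $\tau_f\ge3$.
\end{enumerate}
For $f=e^{-\|x\|^2/(2\beta^2)}$, and for the indicator of $\sqrt b\,B_n$, we have $\tau_f\ge\frac12\ln b-1$.
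\end{lemma}

\begin{proof}
In the coordinates $(u,v)$, the measure $\nu$ has density proportional to
\[
\phi=u^{m/2}(1-v)^{m/2-1}e^{-\ell(v)}.
\]
In particular, $\nu(u\le U)$ is proportional to $U^d$, where $d=m/2+1\ge n/2$.

On $R\ge2$ we pass to the coordinates $(R,v)$. By \eqref{eq:R}, $\partial u/\partial R\in[3/4,4/3]$ and $\partial\ln u/\partial v=1/(2u+\frac12-v)\in(0,1/3]$. Moreover $0\le-\ell'\le pbL=m/12$. So at fixed $R$,
\[
\frac{\partial\ln\phi}{\partial v}\le\frac m6-\Big(\frac m2-1\Big)+\frac m{12}\le-\frac m5,\qquad\text{and}\qquad\frac{\partial\ln\phi}{\partial v}\ge-m\ \text{ for }v\le\tfrac12.
\]
Given $R$, the probability that $v>1/(pb)=12L/m$ is thus at most $Ce^{-2L}$. This proves (a).

The same bounds show that $\int\phi\,dv\asymp\phi|_{v=0}/m$, and $u=R-1/4$ when $v=0$. Hence, under $\nu_f$ conditioned on $R\ge2$, the density of $\tau$ is within an absolute constant factor of the density proportional to the logconcave function
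\[
\varphi(\tau)=\exp\big(d\tau-V(e^\tau+\tfrac14)\big),\qquad\tau\ge\ln\tfrac74.
\]
(If $\nu_f(R\ge2)=0$, take $\tau_f=0$, and there is nothing to prove.) Let $\tau_f$ maximize $\varphi$, and put $r_f=e^{\tau_f}$. First-order optimality and the convexity of $V$ give
\begin{equation}\label{eq:subgrad}
V(r+\tfrac14)\ge V(r_f+\tfrac14)+d\,(r/r_f-1)
\end{equation}
for $r\ge7/4$, and for all $r\ge-1/4$ if $r_f>7/4$. Therefore, for real $z$,
\[
\varphi(\tau_f+z)/\varphi(\tau_f)\le e^{-d(e^z-1-z)}\le e^{-n\min\{z^2,|z|\}/6}.
\]
By logconcavity, this ratio also bounds the fraction of the mass of $\varphi$ lying beyond $\tau_f+z$. This proves (b).

For (c), let $f_0=e^{-V(r_f+1/4)}$. By \eqref{eq:subgrad}, $f\le f_0\,e^{d(1+1/(4r_f))}$ everywhere. By \eqref{eq:R}, $f\ge f_0$ on $\{u\le r_f\}$, and $R<2$ implies $u<9/4$. Since $r_f\ge e^3$,
\[
\nu_f(R<2)\le\Big(\frac{9\,e^{1+1/(4r_f)}}{4r_f}\Big)^d\le e^{-d}.
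\]

Finally, the Gaussian has $r_f(r_f+1/4)=d\beta^2\ge b/2$, and the ball has $r_f=\sqrt b-1/4$.
\end{proof}

\section{Analysis of estimators}

In this section we prove Theorems~\ref{thm:phases} and~\ref{thm:upper}. For the lower bound we may assume $k\ge\ln n$. Indeed, raising $k$ to $\lceil\ln n\rceil$ preserves the hypothesis and does not change the claimed bound.

\subsection{The hidden profile}

Put
\[
J=100k,\qquad g=\frac{\ln b}{4J},\qquad h=c_2\min\{ng^2,\ H/\sqrt J\},
\]
where $c_2\le1/75$ is a small absolute constant. Then $g\le1$. If the constant $c$ in the theorem is small enough, we also have $ng^2\ge p$. For signs $s\in\{-1,1\}^J$, define
\[
\Delta(\tau)=h\sum_{j=1}^Js_j\,\psi\Big(\frac{\tau-4}g-j+1\Big).
\]
This divides $[4,4+\frac14\ln b]$ into $J$ cells of length $g$, and $\Delta$ changes by $hs_j$ across the $j$-th cell.

Call $s$ \emph{good} if all its partial sums are at most $20\sqrt J$ in absolute value. By Kolmogorov's maximal inequality, uniform signs are good with probability at least $399/400$. For good $s$,
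\[
|\Delta|\le20c_2H,\qquad|\Delta'|\le Ch/g\le Cc_2\sqrt{nH},\qquad|\Delta''|\le Ch/g^2\le Cc_2n.
\]
So $\Delta$ is a profile when $c_2$ is small enough.

For a weight $f$, let $\Delta_f(\tau)$ be the value of $\Delta$ at the point of $[\tau_f-g,\tau_f+g]$ nearest to $\tau$. Let $\pi_f$ be the probability measure proportional to $e^{-\Delta_f(\tau)}d\nu_f$. Adding a constant to $\Delta_f$ does not change $\pi_f$. Hence $\pi_f$ depends on at most three of the signs, and their indices are determined by $f$.

\begin{lemma}\label{lem:local}
For good $s$ and every weight $f$,
\[
\int\big|e^{-\Delta(\tau)\chi(v)}-e^{-\Delta_f(\tau)}\big|\,d\nu_f\le N^{-3}\int e^{-\Delta_f(\tau)}\,d\nu_f.
\]
Consequently $d_{tv}(\bar\pi_f,\pi_f)\le N^{-3}$.
\end{lemma}

\begin{proof}
Let $E_0$ be the set $\{R\ge2,\ \chi\ne1\}$, together with $\{R<2\}$ if $\tau_f\ge3$. For $i\ge1$, let
\[
E_i=\{R\ge2,\ \chi=1,\ ig<|\tau-\tau_f|\le(i+1)g\}.
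\]
The two exponents agree outside these sets; if $R<2$ and $\tau_f<3$, both vanish. We bound the contribution of each set relative to the integral on the right.

Since $|\Delta|\le H\le L/2$, Lemma~\ref{lem:shell} shows that $E_0$ contributes at most $e^{2H}(Ce^{-2L}+e^{-n/2})\le Ce^{-L}$.

We have $|\Delta_f-\Delta(\tau_f)|\le2h$ everywhere, and $|\Delta(\tau)-\Delta(\tau_f)|\le(i+2)h\le3ih$ on $E_i$. By Lemma~\ref{lem:shell}(b) and $g\le1$, the set $E_i$ contributes at most $Ce^{5ih-ing^2/6}\le Ce^{-ing^2/10}$.

As $L\ge p$ and $ng^2\ge p$, the total is at most $Ce^{-p/10}\le N^{-3}$. The last claim follows from \eqref{eq:cap}.
\end{proof}

\subsection{Error of an estimator}

\begin{proof}[Proof of Theorem~\ref{thm:phases}]
Choose $s$ uniformly. If it is good, take $K=\beta^{-1}K_\Delta$. The class of weights is invariant under scaling, so we may regard the estimator as sampling from $K_\Delta$.

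We first find the true answer. Up to a fixed factor, $\gamma(K)$ equals $Z(f)$ for $f=e^{-\|x\|^2/(2\beta^2)}$. By Lemma~\ref{lem:shell}, the interval $[\tau_f-g,\tau_f+g]$ lies to the right of all the cells, so $\Delta_f$ is the constant $h\sum_js_j$. Lemma~\ref{lem:local} then determines $\E Z(f)$, and Lemma~\ref{lem:condition} shows that $Z(f)$ is concentrated. So there is a number $z_0$, independent of $s$, such that for good $s$, with probability $1-o(1)$,
\begin{equation}\label{eq:truth}
\Big|\ln\gamma(K)-z_0+h\sum_js_j\Big|\le1.
\end{equation}

Now run the estimator with each request $f$ answered from $\pi_f$. This experiment is defined for all $s$, and it can be carried out by adaptively reading at most $3k$ signs. Given the transcript and the signs read, the remaining $J'\ge97k$ signs are independent and uniform. Their sum takes values spaced $2$ apart, each with probability at most $1/\sqrt{J'}$. So it falls in a given interval of length $2\sqrt k$ with probability at most $(\sqrt k+1)/\sqrt{97k}<0.21$. With probability at least $0.79$, the output therefore satisfies
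\begin{equation}\label{eq:miss}
\Big|\ln W-z_0+h\sum_js_j\Big|>h\sqrt k.
\end{equation}

For good $s$, Lemmas~\ref{lem:average} and~\ref{lem:local} show that this transcript is within total variation distance $4N^{-2}$ of the true one. Add Lemmas~\ref{lem:convex} and~\ref{lem:ball}. With probability at least $0.79-1/400-o(1)>3/4$, the signs are good, $K$ is convex and contains $B_n$, and both \eqref{eq:truth} and \eqref{eq:miss} hold. Hence on some fixed convex $K\supseteq B_n$, the error is at least $h\sqrt k-1$ with probability at least $3/4$. Finally,
\[
h\sqrt k=c_2\min\Big\{\frac{\alpha^2}{400^2}\cdot\frac{n\ln^2n}{k^{3/2}},\ \frac H{10}\Big\},\qquad H\asymp\frac{n^{1-\alpha}}{\ln^2N},
\]
and $h\sqrt k\ge c_2\min\{p,H/10\}$ tends to infinity. This gives the stated bound.

For ordinary volume, use the body $\beta^{-1}(K_\Delta\cap\sqrt b\,B_n)\subseteq\sqrt nB_n$. Multiply every requested weight by the indicator of $\sqrt b\,B_n$, and use that indicator as $f$ in deriving \eqref{eq:truth}.
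\end{proof}

\subsection{Matching estimators}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X$ have law $\N(0,\sigma^2I)$ restricted to $K$, and put
\[
Y=\|X\|^2/\sigma^2,\qquad\Phi(\ln\sigma)=\ln\int_Ke^{-\|x\|^2/(2\sigma^2)}dx.
\]
Then $\Phi'=\E Y$ and $\Phi''=\Var\,Y-2\E Y$. Since $\gamma(K/\sigma)$ is nonincreasing in $\sigma$, we have $\E Y\le n$. The Brascamp--Lieb inequality gives $\Var\,Y\le4\E Y\le4n$, so $|\Phi''|\le2n$.

At $\sigma_0=1/(2\sqrt n)$, all but $e^{-n/2}$ of the Gaussian lies in $B_n$. So $\Phi(\ln\sigma_0)$ is known up to $O(e^{-n/2})$, and it remains to estimate $\Phi(0)-\Phi(\ln\sigma_0)$. Split $[\ln\sigma_0,0]$ into $k$ equal cells, of length $\delta\in[1/k,(\ln n)/k]$. We spend $\lfloor N/k\rfloor$ samples on each cell.

(a) Choose $\ln\sigma$ uniformly in each cell, and estimate the increment of $\Phi$ by $\delta$ times the sample mean of $Y$. The sum of these estimates is unbiased. Its variance is at most
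\[
k\delta^2\big((2n\delta)^2+4n/\lfloor N/k\rfloor\big)\le8kn^2\delta^4\le8n^2\ln^4n/k^3.
\]
Chebyshev's inequality gives the claim.

(b) We use the product of ratio estimators from \cite{CV14}, with longer steps. Let $a=1/(2\sigma^2)$ at the left end of a cell, and let $a'=e^{-2\delta}a$. Write $\Psi(a)=\ln\int_Ke^{-a\|x\|^2}dx$, so that $\Psi''(a)=\Var\|X\|^2\le n/a^2$. The variable $M=e^{(a-a')\|X\|^2}$ has the required ratio as its mean. Since $\delta\le\frac18\sqrt{\ln N/n}\le\frac18$,
\[
\ln\frac{\E M^2}{(\E M)^2}=\Psi(a)-2\Psi(a')+\Psi(2a'-a)\le(2\delta a)^2\frac n{(a/2)^2}\le\frac{\ln N}4.
\]
The product of the $k$ sample means thus has relative variance $O(k^2N^{-3/4})=O(N^{-2/5})$. Chebyshev's inequality again gives the claim.
\end{proof}

\section{Memory}\label{sec:memory}

We now prove Theorem~\ref{thm:memory}. The notation of the previous sections is no longer in force.

\subsection{The ellipsoids}

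Let $S=n^{2-\alpha}$ and
\[
P=\Big\lceil\frac{3\ln T}{\alpha\ln n}\Big\rceil,\quad m=\Big\lfloor\frac n{2P}\Big\rfloor,\quad q=\Big\lfloor\frac m2\Big\rfloor,\quad k=\Big\lceil\frac{10S}m\Big\rceil,\quad\eta=\frac1{100T^2},\quad\lambda=\frac{20n}\eta.
\]
The hypotheses give $T\ge n$. Hence $\ln\lambda\le4\ln T$ and $P+1\le5\ln T/(\alpha\ln n)\le n^{\alpha/6}$. It follows that
\begin{equation}\label{eq:params}
\lambda^{P+1}\le\Lambda,\qquad\lfloor q/k\rfloor\ge n^{\alpha/2},\qquad\lfloor q/k\rfloor^P>T.
\end{equation}

Let $A_1,\dots,A_P$ be independent $m\times n$ matrices with standard Gaussian entries. For $0\le j\le P$ and $i=1,2$, put
\[
|x|_j^2=\sum_{l=1}^j\lambda^{-2l}\|A_lx\|^2,\qquad\|x\|_{K_i}^2=|x|_P^2+i^2\lambda^{-2(P+1)}\|x\|^2,
\]
and let $K_i$ be the unit ball of $\|\cdot\|_{K_i}$.

With probability $1-o(1)$, all the $A_j$ have operator norm at most $3\sqrt n$. In that case $B_n\subseteq K_i\subseteq\Lambda B_n$. The form $|x|_P^2$ has rank at most $n/2$, so $\vol(K_1)\ge2^{n/2}\vol(K_2)$. The density of $\N(0,\Lambda^2I)$ varies by a factor of at most $\sqrt e$ on $\Lambda B_n$. So for either measure, no output is within a factor $2^{n/5}$ of the answer for both bodies.

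Consider the run of the algorithm on $K_1$. Since $\zeta_t$ is independent of the $t$-th query $x_t$ and of the matrices, with probability at least $1-2\eta T/\xi\ge0.98$ we have
\begin{equation}\label{eq:margin}
\big|\|x_t\|_{K_1}-\zeta_t\big|>\eta\qquad\text{for all }t.
\end{equation}

For $1\le j\le P+1$, let $\rho_j=\eta\lambda^j/(3\sqrt n)$. Call a query \emph{$j$-relevant} if $|x|_{j-1}\le2$. A \emph{$j$-chain} is a sequence of $j$-relevant queries, in time order, each at distance more than $\rho_j$ from the linear span of its predecessors in the sequence.

\subsection{From one level to the next}

\begin{lemma}\label{lem:singular}
Let $G$ be a standard Gaussian $m\times q$ matrix, and let $1\le s\le q$. With probability at least $1-2^{-sm/5}$, every product of at most $s$ of the singular values of $G$ is at least $(4n)^{-s/2}$.
\end{lemma}

\begin{proof}
For a set $I$ of columns, let $D_I$ be $\det(G^TG)$ divided by the Gram determinant of the columns outside $I$. Then $D_I^{-1}$ is the principal minor of $(G^TG)^{-1}$ indexed by $I$. So a product of $r$ inverse squared singular values is at most $\sum_{|I|=r}D_I^{-1}$.

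By Gram--Schmidt, $D_I$ is a product of independent $\chi^2$ variables, each with more than $m/2$ degrees of freedom. For $l=\lfloor m/8\rfloor$, such a variable with $d$ degrees of freedom has $(-l)$-th moment $1/((d-2)\cdots(d-2l))\le1$. Hence $\Pr(D_I\le4^{-s})\le4^{-sl}$. There are at most $n^s$ sets with $|I|\le s$, and $n^s4^{-sl}\le2^{-sm/5}$.
\end{proof}

\begin{lemma}\label{lem:chain}
With probability at least $0.9$, all $\|A_j\|\le3\sqrt n$, inequality \eqref{eq:margin} holds, and the run on $K_1$ has the following properties.
\begin{enumerate}
\item[(a)] For $1\le j\le P$, every time interval containing a $(j+1)$-chain of length $k$ contains a $j$-chain of length $q$.
\item[(b)] If the run contains a $(P+1)$-chain of length $1$, it contains a $P$-chain of length $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each level $j$, starting time and memory state, we define a simulation. It runs the algorithm from that time and state, with the same random string and thresholds $\zeta_t$. It maintains a subspace $U$, initially zero, with orthogonal projection $\Pi_U$. A query $x$ is handled as follows.
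\begin{enumerate}
\item If $x$ is not $j$-relevant, answer no and go to the next query.
\item If $x$ is farther than $\rho_j$ from $U$, add it to $U$. Halt if $\dim U=q$.
\item Answer as the oracle for $K_1$ would, with $A_jx$ replaced by $A_j\Pi_Ux$.
\end{enumerate}
If time runs out, extend $U$ to dimension $q$ by a fixed rule.

Condition on everything except $A_j$. Each new orthonormal basis vector of $U$ is determined by the images under $A_j$ of the earlier ones. So in this basis, the restriction of $A_j$ to the final $U$ is a standard Gaussian $m\times q$ matrix. Apply Lemma~\ref{lem:singular} with $s=k$ to all the simulations, of which there are at most $PT2^S$. Apply it also with $s=1$ to the level-$P$ simulation from the initial time and state. The total failure probability is at most $PT2^{-S}+2^{-m/5}=o(1)$. Assume that none of these fails, that all $\|A_j\|\le3\sqrt n$, and that \eqref{eq:margin} holds.

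Take an interval containing a $(j+1)$-chain $y_1,\dots,y_s$. In case (a), $s=k$. In case (b), $s=1$, $j=P$, and the interval is the whole run. Consider the level-$j$ simulation from the true state at the start of the interval. Step 1 gives the true answer because $\zeta_t\le2$. Step 3 changes $\|x\|_{K_1}$ by at most $\lambda^{-j}\cdot3\sqrt n\,\rho_j=\eta$. By \eqref{eq:margin}, the simulation follows the true run until it halts. If it halts within the interval, the queries added to $U$ form the required $j$-chain.

Otherwise each $y_i$, being $j$-relevant, is within $\rho_j$ of the final $U$. Define the linear map
\[
Mx=(A_j\Pi_Ux,\ x-\Pi_Ux).
\]
Since $|y_i|_j\le2$, we have $\|My_i\|\le2\lambda^j+(3\sqrt n+1)\rho_j\le3\lambda^j$. So the parallelepiped spanned by the $My_i$ has $s$-dimensional volume at most $(3\lambda^j)^s$.

On the other hand, the $y_i$ span volume at least $\rho_{j+1}^s$. The singular values of $M$ are those of $A_j|_U$ together with ones. So the $My_i$ span volume at least
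\[
(4n)^{-s/2}\rho_{j+1}^s=\Big(\frac{\eta\lambda^{j+1}}{6n}\Big)^s=\Big(\frac{10}3\lambda^j\Big)^s,
\]
a contradiction.
\end{proof}

\subsection{Number of queries}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Work on the event of Lemma~\ref{lem:chain}. Suppose the run contains a $(P+1)$-chain of length $1$. Then it contains a $P$-chain of length $q$. A $j$-chain of length $q$ splits into $\lfloor q/k\rfloor$ chains of length $k$ in disjoint time intervals. If $j\ge2$, each of these intervals contains a $(j-1)$-chain of length $q$. By induction the run has at least $\lfloor q/k\rfloor^P$ queries, which is impossible by \eqref{eq:params}.

So every query has $|x|_P>2$ or $\|x\|\le\rho_{P+1}$. In the first case both oracles answer no. In the second, $\|x\|_{K_1}$ and $\|x\|_{K_2}$ differ by at most $\lambda^{-(P+1)}\rho_{P+1}\le\eta$. By \eqref{eq:margin}, the run on $K_2$ with the same random string and thresholds is identical to the run on $K_1$.

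The two outputs therefore agree with probability at least $0.9$. A successful algorithm would be correct on both bodies with probability at least $1/2-o(1)$, and correct outputs must differ. This is a contradiction.
\end{proof}

\noindent\textbf{Remark.} The perturbation alone does not make these instances hard. Let $\xi\le n^{-3}$ and $K=\{x:x^T\Sigma x\le1\}$, with $\Lambda^{-2}I\preceq\Sigma\preceq I$. Maintain a matrix $W$, initially $I$, such that $G=W^T\Sigma W\preceq I$. Bisection finds each $\|W(e_i\pm e_j)\|_K$ up to $O(n^{-3})$ with $O(\ln n)$ queries. Polarizing and adding a multiple of $I$ gives a matrix $\hat G$ with $G\preceq\hat G\preceq G+\delta I$, where $\delta=O(n^{-2})$. Replacing $W$ by $W\hat G^{-1/2}$ preserves $G\preceq I$ and changes $\|G^{-1}\|$ to at most $1+\delta\|G^{-1}\|$. After $O(\ln\Lambda)$ rounds, $|\det W|\,\vol(B_n)$ is within a factor $1+O(1/n)$ of $\vol(K)$.

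\section{Concluding remarks}

\begin{enumerate}
\item Theorem~\ref{thm:phases} uses both restrictions of its model. Lemma~\ref{lem:condition} needs sample directions to be spread out, which fails for a narrow Gaussian centered far from the origin. Membership queries could examine the shape of a single cut. The theorem makes no claim about estimators with either ability.
\item For polynomial $N$ and bounded $k$, our bounds place the best error between $n^{1-o(1)}$ and $O(n\ln^2n)$. What is its exact order?
\item Theorem~\ref{thm:memory} rules out a polylogarithmic dependence on $\Lambda$, but it is far from the factor $\Lambda^2$ predicted in \cite{CV14}. Can ${\rm poly}(n)\exp(O(\sqrt{\ln n\ln\Lambda}))$ queries be achieved for general convex sets, with a perturbed oracle and nearly linear memory?
\end{enumerate}

\end{document}
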